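# BEHAVIORAL PORTFOLIO SELECTION: HOW MANY STATES DOES AN APPROXIMATING MARKET NEED?

Claude

*Autonomous unpublished manuscript*

We approximate an atomless complete market by a market with $N$ states and determine how small the error can be for many behavioral investors at once. The pricing density is assumed to be square-integrable, with a quantile function that is bi-Lipschitz on some interval, as in the Black–Scholes model with nonzero drift. Payoffs lie in $[0,1]$, and errors are measured in initial capital. For rank-dependent investors with an arbitrary distortion and a possibly nonconcave utility whose risk premium index is at most $R\in[1,\infty]$, the best possible error has the exact order $\min\{R^{2/3}N^{-4/3},N^{-1}\}$. If the utility or the distortion is linear, it is $N^{-2}$ up to logarithmic factors. In the Black–Scholes model we also treat unbounded payoffs. One sequence of markets of digital options gives the rate $N^{-4/3}$ to every investor who satisfies a standard growth condition and has a piecewise smooth utility with bounded relative risk aversion. No sequence of submarkets gives all these investors a better rate.

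KEY WORDS: portfolio selection, rank-dependent utility, nonconcave utility, finite markets, rate of convergence, lower bounds.

## 1. INTRODUCTION

Behavioral portfolio problems are usually posed in atomless complete markets, where they reduce to the choice of a quantile function; see Dybvig (1988), Jin and Zhou (2008), Carlier and Dana (2011), and He and Zhou (2011). A numerical model has only finitely many states, and so does a market in which finitely many digital options are held until maturity. It is therefore natural to ask how well a finite market can stand in for an atomless one.

Reichlin (2016) gives a qualitative answer for nonconcave utilities and distorted probabilities. Under growth and integrability conditions, the optimal values converge if the pricing densities converge weakly and, depending on the case, the atoms vanish or the limiting density has a continuous law. He proposes finite models as a way to compute the limiting value, and he shows by example that the atoms matter, not only the law of the pricing density. For concave expected utility, convergence is studied by He (1991), Prigent (2003), Bayraktar, Dolinsky, and Guo (2020), Kreps and Schachermayer (2020), and Hubalek and Schachermayer (2021). All these authors take the sequence of models as given.

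This paper asks how fast the convergence can be when the finite markets are chosen as well as possible. The market must be chosen before the investor's preferences are known, and its size is its number $N$ of states. The closest quantitative theory is that of quantization and scenario generation; see Graf and Luschgy (2000), Pflug and Pichler (2014), and Pagès (2018). In one dimension it gives errors of order $N^{-1}$ for Lipschitz integrands and $N^{-2}$ for smooth ones. Jin, Laeven, and den Hertog (2025) and Dai, Liang, and Liu (2026) approximate the preferences rather than the market. We know of no earlier result on the best rate for rank-dependent portfolio problems.

That rate is neither of the two familiar ones. For bounded payoffs and a regular pricing density, we obtain the following orders for the best error, measured in initial capital.

| Utility | Distortion | Best error with $N$ states |
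|---|---|---|
| arbitrary | linear | $N^{-2}$, up to a factor $(\log N)^2$ |
| linear | arbitrary | $N^{-2}$, up to a factor $(\log N)^2$ |
| index at most $R$, where $1\le R\le\sqrt N$ | arbitrary | $R^{2/3}N^{-4/3}$ |
| arbitrary | arbitrary | $N^{-1}$ |

The index is defined through risk premia. It is at most $R$ if $|U''/U'|\le R$, and it is finite for the usual kinked and S-shaped utilities.

The exponent $4/3$ has a short heuristic explanation. Suppose that a distortion makes the investor want a payoff that rises from 0 to 1 across an event of small probability $\ell$. Building this ramp from $k$ states costs about $\ell R/k^2$, because the payoff is too coarse. It also costs about $\ell k/N$, because at a typical location one must use states with the wrong prices in order to find $k$ of them. The two costs balance at $k=(RN)^{1/3}$, and the second is present as long as $\ell\ll k/N$. This suggests a loss of order $R^{2/3}N^{-4/3}$.

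The matching upper bound is harder. Every market has an atom of probability at least $1/N$, and equally likely states cannot beat the rate $1/N$. We instead choose atoms of many different sizes, which can be regrouped to match many probabilities exactly and simultaneously.

Section 2 states the results, and Section 3 applies them. Upper bounds are proved in Section 4 and lower bounds in Section 5. The Appendix contains a lemma on integer partitions and estimates for risk premia.

## 2. PROBLEM FORMULATION AND MAIN RESULTS

We write $|A|$ for the Lebesgue measure of $A\subseteq\mathbb R$. The letters $c$ and $C$ denote positive constants that may change from line to line. The words increasing and decreasing are used in the weak sense. For a random variable $f$, we denote by $f^*$ a decreasing function on $(0,1)$ with the same law as $f$.

### 2.1. Markets, Investors, and Approximation Errors

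A *market* $\mathcal M=(\Omega,\mathcal F,P,Q)$ consists of two equivalent probability measures, with pricing density $\varphi=dQ/dP$. It is an *$N$-state market* if $\mathcal F$ is generated by at most $N$ atoms.

We fix an atomless market $\mathcal M^0$. Let $q$ be a quantile function of $\varphi^0$, and set $L(p):=\int_0^pq$. There is a uniformly distributed $\xi$ with $\varphi^0=q(\xi)$ a.s. The Hardy–Littlewood inequality gives

$$E_{Q^0}[f]\ge\int_0^1f^*q\quad\text{for all }f\ge0,\qquad\text{and in particular}\quad Q^0[A]\ge L(P^0[A]).\tag{2.1}$$

Both facts can be found in Appendix A.3 of Föllmer and Schied (2011). We identify a function $g$ on $(0,1)$ with the payoff $g(\xi)$, whose price is $\int gq$.

A *submarket* is the restriction of $\mathcal M^0$ to a finite sub-$\sigma$-field. It is an *interval submarket* if that $\sigma$-field is generated by events of the form $\{\xi<t\}$.

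ASSUMPTION 2.1. We have $\int_0^1q^2<\infty$. Moreover, $q$ is bi-Lipschitz on some compact interval $T\subset(0,1)$ of positive length.

By the *Black–Scholes model* we mean the case $q(p)=\exp(\theta\Phi^{-1}(p)-\theta^2/2)$ with $\theta>0$, where $\Phi$ is the standard normal distribution function. It satisfies Assumption 2.1 for every $T$.

An *investor* is a pair $(U,w)$. The utility $U:[0,\infty)\to\mathbb R$ is continuous and strictly increasing with $U(0)=0$. The distortion $w:[0,1]\to[0,1]$ is strictly increasing with $w(0)=0$ and $w(1)=1$. Neither function needs to be concave. The rank-dependent utility of a payoff $f\ge0$ is

$$V(f):=\int_0^\infty w(P[U(f)>z])\,dz=\int_0^\infty w(P[f>y])\,dU(y).$$

The value functions without and with a bound on the payoff are

$$v_{\mathcal M}(x):=\sup\{V(f)\mid f\ge0,\ E_Q[f]\le x\},\qquad \bar v_{\mathcal M}(x):=\sup\{V(f)\mid 0\le f\le1,\ E_Q[f]\le x\}.$$

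In $\mathcal M^0$ we write $v^0$ and $\bar v^0$.

DEFINITION 2.2. Let $\mathcal I$ be a class of investors. The *error* $e(\mathcal M,\mathcal I)$ is the infimum of all $\varepsilon>0$ such that

$$\bar v_{\mathcal M}(x+\varepsilon)\ge\bar v^0(x)\quad\text{and}\quad\bar v^0(x+\varepsilon)\ge\bar v_{\mathcal M}(x)$$

for all $x\ge0$ and all investors in $\mathcal I$. We denote by $e_N(\mathcal I)$ the infimum of $e(\mathcal M,\mathcal I)$ over all $N$-state markets.

These inequalities are unchanged when $w$ is multiplied by a positive constant. When constructing examples, we may therefore ignore the normalization $w(1)=1$.

DEFINITION 2.3. For an interval $I$ with endpoints $a<b$, let

$$\kappa(I):=\max_{a\le y\le b}\Big|\,a+(b-a)\frac{U(y)-U(a)}{U(b)-U(a)}-y\,\Big|,$$

and let $\kappa(I):=0$ if $|I|=0$. Put $\rho(I):=\sup\sum_i\sqrt{\kappa(I_i)}$, where the supremum runs over finite families of nonoverlapping subintervals of $I$. The *risk premium index* of $U$ is $\rho([0,1])^2$. For $R\in[1,\infty]$, the class $\mathcal I_R$ consists of all investors whose utility has index at most $R$.

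The number $\kappa(I)$ is the largest absolute risk premium that $U$ assigns to a lottery on the endpoints of $I$. Note that $\sum_i\rho(I_i)\le\rho(I)$ for nonoverlapping $I_i\subseteq I$. The class $\mathcal I_R$ puts no restriction on $w$, and $\mathcal I_\infty$ contains all investors.

### 2.2. Main Results

THEOREM 2.4. *Under Assumption 2.1, there are constants $c,C>0$ depending only on $q$ such that for all $N\ge1$ and $R\in[1,\infty]$,*

$$c\min\{R^{2/3}N^{-4/3},N^{-1}\}\le e_N(\mathcal I_R)\le C\min\{R^{2/3}N^{-4/3},N^{-1}\}.$$

*The upper bound is achieved by interval submarkets. The lower bound remains true if $\mathcal I_R$ is restricted to investors for whom $U$ and $w$ are both concave and continuously differentiable.*

The exponent $4/3$ comes from the interaction of the two nonlinearities, as the next result shows.

THEOREM 2.5. *Let Assumption 2.1 hold. Let $\mathcal I$ be the class of all investors with $w(p)=p$, or the class of all investors with $U(y)=y$. Then there are $c,C>0$ depending only on $q$ such that for $N\ge2$,*

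$$cN^{-2}\le e_N(\mathcal I)\le C(\log N)^2N^{-2}.$$

The last result is set in the framework of Reichlin (2016): payoffs are unbounded, the investor is fixed, and values are compared at the same capital. Condition (2.2) is the growth condition of his Assumption 2.7.

THEOREM 2.6. *Let $\mathcal M^0$ be the Black–Scholes model.*

*(i) There is a sequence of $N$-state interval submarkets $\mathcal M^N$ with the following property. Suppose that an investor satisfies*

$$U(y)\le k(1+y^\gamma),\qquad w(p)\le kp^\alpha\qquad\text{for some }k>0\text{ and }0<\gamma<\alpha\le1.\tag{2.2}$$

*Suppose also that outside a finite set, $U$ is $C^2$ with $U'>0$ and with $|yU''(y)/U'(y)|$ bounded. Then for every $x>0$,*

$$0\le v^0(x)-v_{\mathcal M^N}(x)=O(N^{-4/3}).$$

*(ii) Let $(\mathcal M^N)$ be any sequence of $N$-state submarkets, let $0<\varepsilon_N\to0$, and let $U(y)=2\sqrt y$. Then there is a concave $C^1$ distortion $w$ such that for every $x>0$,*

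$$\limsup_{N\to\infty}\frac{v^0(x)-v_{\mathcal M^N}(x)}{\varepsilon_NN^{-4/3}}=\infty.$$

*Moreover, $\sup|w'-1|$ can be made arbitrarily small.*

The investor in (ii) satisfies the hypotheses of (i), with $\gamma=1/2$ and $\alpha=1$.

### 2.3. The Need for Unequal Atoms

For $a>0$, put $\Pi_{\mathcal M}(a):=E[(a-\varphi)^+]$, and write $\Pi^0$ in $\mathcal M^0$. Every payoff $0\le f\le1$ satisfies

$$aE[f]-E_Q[f]=\Pi_{\mathcal M}(a)-E\big[(\varphi-a)^+f+(a-\varphi)^+(1-f)\big].\tag{2.3}$$

Hence $\Pi_{\mathcal M}(a)$ is the maximum of the left-hand side over such $f$. In particular, $\Pi_{\mathcal M}\le\Pi^0$ for every submarket.

LEMMA 2.7. *Suppose that $\mathcal I$ contains the risk-neutral investor $U(y)=y$, $w(p)=p$. Then $|\Pi_{\mathcal M}-\Pi^0|\le e(\mathcal M,\mathcal I)$. Suppose further that for some investor in $\mathcal I$ (with $w$ not necessarily normalized), some $g:(0,1)\to[0,1]$, and some $a,\Delta>0$, all payoffs $0\le f\le1$ in $\mathcal M$ satisfy*

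$$V(f)-E_Q[f]\le V(g)-\int_0^1gq+\Pi_{\mathcal M}(a)-\Pi^0(a)-\Delta.\tag{2.4}$$

*Then $e(\mathcal M,\mathcal I)\ge\Delta/2$.*

*Proof.* For the risk-neutral investor, $\Pi_{\mathcal M}(a)=\sup_{x\ge0}\{a\bar v_{\mathcal M}(x)-x\}$. This gives the first claim. Now let $\varepsilon>e(\mathcal M,\mathcal I)$ and $x=\int gq$. The first claim and (2.4) give

$$V(g)\le\bar v^0(x)\le\bar v_{\mathcal M}(x+\varepsilon)\le V(g)+2\varepsilon-\Delta.\qquad\square$$

EXAMPLE 2.8. Let $\mathcal M$ have $N$ equally likely states. Choose $t\in T$ at distance at least $\delta=c/N$ from all multiples of $1/N$. Put $a=q(t)$, $g=1_{(0,t)}$, $U(y)=y$, and

$$w(p)=ap+\tfrac a2\big(t-|p-t|\big).$$

Then $V(g)-\int gq=\Pi^0(a)+at/2$. On the other hand, $|P[f>y]-t|\ge\delta$ for all $f$ and $y$, so $V(f)\le aE[f]+a(t-\delta)/2$ whenever $0\le f\le1$. By (2.3), inequality (2.4) holds with $\Delta=a\delta/2$. The error is thus at least $c/N$, even for the class with linear utility.

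The same computation applies to any interval submarket if only decreasing functions of $\xi$ are allowed, because $P[f>y]$ then takes at most $N+1$ values. To beat the rate $1/N$ with interval submarkets, one needs both unequal atoms and payoffs that are not decreasing in $\xi$.

## 3. APPLICATIONS

### 3.1. Utilities with Finite Index

By Lemma A.1, the index is at most $R$ if $U$ is $C^2$ with $|U''/U'|\le R$. It is finite if $U$ has bounded relative risk aversion. It also remains finite when finitely many pieces with finite $\rho$ are joined.

Finiteness of $\rho$ is preserved by translating the graph of $U$ or reflecting it through a point. Hence the S-shaped power utility of Tversky and Kahneman (1992), with its reference point in $(0,1)$, has finite index despite its infinite slope. So do the strictly increasing piecewise linear utilities that arise from option compensation. For each of these utilities, Theorem 2.4 gives the rate $N^{-4/3}$ uniformly over all distortions.

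### 3.2. Numerical Models

By Theorem 2.4, the number of states needed to reach a small error $\varepsilon$ on $\mathcal I_R$ has the exact order

$$\min\{R^{1/2}\varepsilon^{-3/4},\ \varepsilon^{-1}\}.$$

Equally likely scenarios require order $\varepsilon^{-1}$ at least, by Example 2.8.

The $n$-step binomial model in Section 3.1 of Reichlin (2016) has $N=2^n$ atoms. Consecutive values of its pricing density have the ratio $(1+\theta/\sqrt n)/(1-\theta/\sqrt n)$. By (5.1) below, its error on $\mathcal I_R$ is at least $c/n$, which is of order $1/\log N$. These comparisons concern the number of states and not the running time.

### 3.3. Static Portfolios of Digital Options

In the Black–Scholes model, $\xi$ is a monotone function of the terminal stock price. An $N$-state interval submarket therefore consists of the bond and at most $N-1$ digital options, bought at their Black–Scholes prices and held until maturity. Theorem 2.6 provides lists of strikes, independent of preferences, for which every investor in part (i) loses $O(N^{-4/3})$ relative to dynamic trading. It also shows that no partition of the path space into $N$ events achieves a better rate for all these investors.

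## 4. UPPER BOUNDS

We cut $(0,1)$ into cells on which $q$ is nearly constant, so that rearranging a payoff inside a cell costs very little. We then simplify the law of the payoff in each cell until it can be assembled from a fixed collection of atoms. The collection is supplied by the following lemma, which is proved in Appendix A.1.

LEMMA 4.1. *Let $S\ge1$ and $K\ge1$. There are positive integers $z_1,\dots,z_m$ with sum $n\ge K$ and with $m\le C(S+\sqrt{SK})$, where $C$ is absolute, that have the following property. If $k_1,\dots,k_l$ are positive integers with*

$$\sum_ik_i=n\qquad\text{and}\qquad\sum_i\frac1{k_i}\le S,$$

*then $z_1,\dots,z_m$ can be divided into $l$ groups with sums $k_1,\dots,k_l$.*

### 4.1. Simplifying a Payoff

Fix $n\in\mathbb N$, an interval $I=[y_0,y_1)$, and any function $W:\{0,\dots,n\}\to\mathbb R$. A *profile* is a decreasing right-continuous function $G:I\to\{0,\dots,n\}$. One should think of a cell made of $n$ equal units, with $G(y)$ counting those on which the payoff exceeds $y$. The *gaps* of $G$ are the differences between consecutive elements of $\{0,n\}\cup G(I)$. They sum to $n$.

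The first step is an extreme point argument of Shapley–Folkman type; compare Aubin and Ekeland (1976). Xu and Zhou (2013) use a related reduction to step functions for distorted expectations.

LEMMA 4.2. *Let $G$ be a profile, and let $I_1,\dots,I_m$ be disjoint nonempty subintervals of $I$ of the form $[a,b)$. Let $D_j$ be the oscillation of $G$ on $I_j$. Then there is a profile $\tilde G$ such that:*

*(a) $\tilde G=G$ outside $\bigcup_jI_j$, and $\tilde G(I_j)\subseteq G(I_j)$ for each $j$;*

*(b) $\tilde G$ is constant on every $I_j$, with at most one exception, on which it takes two values;*

*(c) $\int_IW(\tilde G)\,dU\ge\int_IW(G)\,dU$ and $\int_I(\tilde G-G)\,dy\le2\sum_jD_j\kappa(I_j)$.*

*Proof.* Let $\nu_j$ be the normalized restriction of $dU$ to $I_j$. It is atomless and has full support. Given probability vectors $\pi_j$ on the finite sets $G(I_j)$, let $G_\pi$ be the profile that has law $\pi_j$ under $\nu_j$ for each $j$ and equals $G$ elsewhere. The profile $G$ itself is of this form, and $\int W(G_\pi)\,dU$ is affine in $\pi$.

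On $I_j$, the function $G_\pi$ is a constant plus a sum of $D_j$ indicators of initial subintervals $A$ of $I_j$. By Definition 2.3, each such $A$ satisfies $\big||A|-|I_j|\nu_j(A)\big|\le\kappa(I_j)$. Therefore

$$\Big|\int_{I_j}G_\pi\,dy-|I_j|\operatorname{mean}(\pi_j)\Big|\le D_j\kappa(I_j).\tag{4.1}$$

Consider the polytope of all $\pi$ for which $\sum_j|I_j|\operatorname{mean}(\pi_j)$ has the same value as it has for $G$. Choose a vertex $\pi$ that maximizes $\int W(G_\pi)\,dU$, and put $\tilde G=G_\pi$. Then (a) holds, and (c) follows from maximality and two applications of (4.1).

The polytope is defined by nonnegativity and $m+1$ equations, so a vertex has at most $m+1$ nonzero coordinates. Every $\pi_j$ has at least one of them. This gives (b). $\square$

Two applications of this lemma produce the condition needed in Lemma 4.1.

LEMMA 4.3. *For every profile $G$ and every $\tau>0$, there is a profile $\tilde G$ with gaps $k_1,\dots,k_l$ such that*

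$$\int_IW(\tilde G)\,dU\ge\int_IW(G)\,dU,\qquad\int_I(\tilde G-G)\,dy\le4\tau\rho(I),\qquad\sum_i\frac1{k_i}\le8+\frac{10\rho(I)}\tau.$$

*Proof.* Write $\rho=\rho(I)$.

1) *One value per block.* Divide $\{0,\dots,n\}$ from left to right into blocks $B_1,\dots,B_m$ of consecutive integers. Each block $B$ is extended one point at a time for as long as

$$(\#B-1)\sqrt{\kappa(G^{-1}(B))}\le\tau$$

remains true. Put $n_j=\#B_j$. For $j<m$, let $B_j^+$ be $B_j$ together with the next integer. Then $n_j\sqrt{\kappa(G^{-1}(B_j^+))}>\tau$. The intervals $G^{-1}(B_j^+)$ with $j$ of a given parity are disjoint, so

$$\sum_j\frac1{n_j}\le1+\frac{2\rho}\tau.\tag{4.2}$$

Apply Lemma 4.2 to the nonempty intervals $G^{-1}(B_j)$. The integral of the profile increases by at most $2\sum_j(n_j-1)\kappa(G^{-1}(B_j))\le2\tau\rho$. The new profile $G_1$ has at most one value in each block, except that one block may contain two.

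2) *Removing close pairs.* Call a pair $s<t$ of consecutive values of $G_1$ a *link*. Let $s\in B_j$ and $t\in B_{j'}$. The link is *short* if

$$j\ne j',\qquad t-s\le\tfrac12\min\{n_j,n_{j'}\},\qquad(t-s)\sqrt{\kappa(G_1^{-1}\{s,t\})}\le\tau.\tag{4.3}$$

Two short links cannot share a point $t\in B_j$. Indeed, their other endpoints would lie on opposite sides of $B_j$, and so more than $n_j$ apart, which contradicts the second condition.

The intervals $G_1^{-1}\{s,t\}$ of the short links are therefore disjoint. Apply Lemma 4.2 to them and call the result $\tilde G$. By the third condition, the integral again increases by at most $2\tau\rho$. This proves the first two claims.

3) *Counting.* We sum $1/(t-s)$ over the links that are not short.

- At most one link violates the first condition in (4.3). It contributes at most 1.
- A link that satisfies the first condition but violates the second has $1/(t-s)\le2/n_j+2/n_{j'}$. Each block occurs in at most two such links. By (4.2), they contribute at most $4+8\rho/\tau$.
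- The links that violate the third condition contribute at most $2\rho/\tau$, since alternate links have disjoint intervals.

The total is at most $5+10\rho/\tau$.

The values of $\tilde G$ form a subset of those of $G_1$, and at most one short link keeps both endpoints. Since short links are never adjacent, every other interval between consecutive values of $\tilde G$ contains a link that is not short. The surviving short link and the two possible gaps at $0$ and $n$ contribute at most 3 more. $\square$

### 4.2. Construction of the Market

We state the construction for a general price function, because Section 4.4 applies it to parts of the market.

PROPOSITION 4.4. *Let $q\ge0$ be increasing on $(0,1)$ with $\beta:=\int(1+q)^2<\infty$. Let $N\ge1$ and $1\le S\le\sqrt N$. There is a partition of $(0,1)$ into at most $N$ intervals with the following property.*

*Let $U$ be a utility, let $w:[0,1]\to\mathbb R$ be increasing, let $I\subset[0,\infty)$ be a compact interval, and let $g:(0,1)\to I$ be decreasing. Then there is $f:(0,1)\to I$, constant on the intervals of the partition, such that*

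$$\int_Iw(|\{f>y\}|)\,dU(y)\ge\int_Iw(|\{g>y\}|)\,dU(y)\tag{4.4}$$

*and, with an absolute constant $C$,*

$$\int_0^1(f-g)q\le C\beta S^{2/3}N^{-4/3}\Big(|I|+\frac{\rho(I)^2}S\Big).\tag{4.5}$$

*Proof.* Let $K=\lfloor c_0(N^2/S)^{1/3}\rfloor$, where $c_0$ is a small absolute constant. If $K=0$, then $S^{2/3}N^{-4/3}>c_0^2$ and $f\equiv\max I$ works. So assume $K\ge1$.

1) *Cells and atoms.* Cut $(0,1)$ wherever one of the increasing functions $p\mapsto\beta^{-1}\int_0^p(1+q)^2$ and $q/(1+q)$ crosses a multiple of $1/K$. This gives at most $2K$ open intervals $\Gamma$, which we call cells. Put $a_\Gamma=\inf_\Gamma q$. On $\Gamma$ we have

$$q-a_\Gamma=(1+q)(1+a_\Gamma)\Big(\frac q{1+q}-\frac{a_\Gamma}{1+a_\Gamma}\Big)\le\frac{(1+q)^2}K.$$

Since $\int_\Gamma(1+q)^2\le\beta/K$, it follows that

$$a_\Gamma|\Gamma|\le\frac\beta K,\qquad\int_\Gamma(q-a_\Gamma)\le\frac\beta{K^2}.\tag{4.6}$$

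Apply Lemma 4.1 with $18S$ and $K$, and divide every cell into intervals of lengths $z_i|\Gamma|/n$. These intervals are the atoms. Their number is at most $CK(S+\sqrt{SK})\le C(c_0+c_0^{3/2})N$, where we used $S\le\sqrt N$. This is at most $N$ if $c_0$ is small enough.

2) *The payoff.* For a cell $\Gamma=(p,p')$, let $I_\Gamma=[g(p'-),g(p+)]$. These intervals do not overlap. If $I_\Gamma$ is a point, put $f=g$ on $\Gamma$. Otherwise define

$$G(y)=\Big\lceil\frac{n\,|\{g>y\}\cap\Gamma|}{|\Gamma|}\Big\rceil\quad(y\in I_\Gamma),\qquad W(i)=w\Big(p+\frac{i|\Gamma|}n\Big).$$

After dropping the right endpoint of $I_\Gamma$ and changing $G$ at finitely many points, we obtain a profile. Apply Lemma 4.3 with $\tau=\rho(I)/S$, or with $\tau=1$ if $\rho(I)=0$. The gaps of the resulting profile $\tilde G$ satisfy $\sum1/k_i\le18S$.

By Lemma 4.1, there are nested unions of atoms $A_s\subseteq\Gamma$, indexed by the values $s$ of $\tilde G$, with $|A_s|=s|\Gamma|/n$. On $\Gamma$, put

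$$f=\min I_\Gamma+\int_{I_\Gamma}1_{A_{\tilde G(y)}}\,dy.$$

Then $f$ takes values in $I_\Gamma$, and $|\{f>y\}\cap\Gamma|=\tilde G(y)|\Gamma|/n$ for $y$ in the interior of $I_\Gamma$.

3) *Utility.* Let $y$ be interior to $I_\Gamma$. Both $f$ and $g$ exceed $y$ on the cells to the left of $\Gamma$, and neither does on the cells to the right. Hence, for all but finitely many such $y$,

$$w(|\{f>y\}|)=W(\tilde G(y)),\qquad w(|\{g>y\}|)\le W(G(y)).$$

If $y$ lies in no $I_\Gamma$, then $|\{f>y\}|=|\{g>y\}|$. Now (4.4) follows from Lemma 4.3.

4) *Price.* The rounding in the definition of $G$ and Lemma 4.3 give

$$\int_\Gamma(f-g)\le\frac{|\Gamma|}n\big(|I_\Gamma|+4\tau\rho(I_\Gamma)\big).$$

We also have $f-g\le|I_\Gamma|$ on $\Gamma$. By (4.6) and $n\ge K$,

$$\int_\Gamma(f-g)q\le a_\Gamma\int_\Gamma(f-g)+|I_\Gamma|\int_\Gamma(q-a_\Gamma)\le\frac\beta{K^2}\big(2|I_\Gamma|+4\tau\rho(I_\Gamma)\big).\tag{4.7}$$

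Summing over the cells gives (4.5). $\square$

*Proof of the upper bound in Theorem 2.4.* In a submarket we have $\bar v_{\mathcal M}\le\bar v^0$, so only one inequality in Definition 2.2 needs proof. By (2.1), it is enough to match the utility of each decreasing $g:(0,1)\to[0,1]$ at a small extra price.

If $R\le\sqrt N$, apply Proposition 4.4 with $S=R$ and $I=[0,1]$. If $R>\sqrt N$, cut $(0,1)$ into $N$ intervals of price $1/N$, and replace $g$ on each of them by its supremum there. This does not lower $V$, and it costs at most $1/N$. $\square$

### 4.3. Linear Utility or Linear Distortion

*Proof of the upper bound in Theorem 2.5.* For $K\ge1$, take the cells that satisfy (4.6). Let $J\ge0$ be minimal with $n:=3(2^{J+1}-1)\ge K$. Divide every cell $\Gamma$ into three atoms of each length $2^j|\Gamma|/n$, for $0\le j\le J$. This gives $O(K\log(2K))$ atoms.

These sizes can be grouped into any three nonnegative integers with sum $n$. To see this, place them in decreasing order. When a size $2^j$ is to be placed, the total free room exceeds $3(2^j-1)$, so some group has room for it.

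If $U(y)=y$, then $\kappa=0$. In step 2 above, use Lemma 4.2 with the single interval $I_\Gamma$ in place of Lemma 4.3. The resulting profile has at most three gaps, so the atoms can realize it.

If $w(p)=p$, use the concave envelope of $U$ on $I_\Gamma$. It provides a law on at most two points of $I_\Gamma$ that has the same mean as $g$ on $\Gamma$ and at least the same expected utility. Round the probability of the larger point up to a multiple of $1/n$. The atoms can realize the resulting law.

In both cases $V(f)\ge V(g)$ and $\int_\Gamma(f-g)\le|\Gamma||I_\Gamma|/n$. As in (4.7), the extra price is at most $2\beta/K^2$. It remains to take $K$ of order $N/\log N$. Bounded values of $N$ are covered by the trivial estimate $e_N\le1$. $\square$

### 4.4. Unbounded Payoffs

*Proof of Theorem 2.6(i).* We use two elementary properties of the lognormal quantile function. First, $q(2p)\le Cq(p)$ for $p\le1/4$. Second, $q(p)\ge c_\epsilon p^\epsilon$ for every $\epsilon>0$. Since $L(p)\ge\frac p2q(\frac p2)$, they imply

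$$L(p)\ge c\,p\,q(p)\ge c_\epsilon'p^{1+\epsilon}\qquad\text{for }p\le1/2.\tag{4.8}$$

1) *The market.* Let $N\ge16$ and $J=\lfloor N^{1/4}\rfloor$. For $0\le j<J$, put

$$H_j=(2^{-j-1},2^{-j}),\qquad N_j=\Big\lfloor\frac N{4(j+1)^2}\Big\rfloor\ge1,\qquad q_j(s)=\frac{q(2^{-j-1}(1+s))}{q(2^{-j-1})}.$$

The integrals $\int_0^1(1+q_j)^2$ are bounded uniformly in $j$. Apply Proposition 4.4 to $q_j$ and $N_j$ with $S=1$, and transfer the partition affinely to $H_j$. Add $(0,2^{-J})$ as one more atom. The resulting market has at most $N$ states and does not depend on the investor. From now on, constants may depend on $\theta$, $x$, and the investor, but not on $N$ or on the payoff.

2) *Approximation.* Let $g\ge0$ be decreasing with $\int gq\le x$. Put $y_0=0$ and $y_j=g(2^{-j})$ for $j\ge1$. Then $y_j\le x/L(2^{-j})$. Choose $\epsilon>0$ with $\eta:=\alpha-\gamma(1+\epsilon)>0$. By (2.2) and (4.8),

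$$(1+y_{j+1}^\gamma)\,w(2^{-j})\le C2^{-\eta j}.\tag{4.9}$$

By Lemma A.1, $\rho(I)^2\le C|I|$ for every compact interval $I\subset[0,\infty)$. On $H_j$, apply Proposition 4.4 with $I=[y_j,y_{j+1}]$ and with the function $s\mapsto w(2^{-j-1}(1+s))$. Using (4.8), we obtain $f:H_j\to[y_j,y_{j+1}]$ with

$$\int_{H_j}(f-g)q\le\delta_j(y_{j+1}-y_j)L(2^{-j-1}),\qquad\delta_j:=C(j+1)^{8/3}N^{-4/3}.\tag{4.10}$$

On $(0,2^{-J})$, put $f=y_J\le g$. Adding the inequalities (4.4) and using (4.9) gives

$$V(f)\ge V(g\wedge y_J)\ge V(g)-\sum_{j\ge J}w(2^{-j})U(y_{j+1})\ge V(g)-C2^{-\eta J}.\tag{4.11}$$

3) *Restoring the budget.* For large $N$ we have $\delta_j\le1/2$ for all $j<J$. Let $\psi$ be the continuous function with $\psi(0)=0$ and slope $1-\delta_j$ on $[y_j,y_{j+1}]$. Since $f\ge y_{j+1}$ on $(0,2^{-j-1})$,

$$\int(f-\psi(f))q\ge\sum_{j<J}\delta_j(y_{j+1}-y_j)L(2^{-j-1}).$$

By (4.10), the payoff $\psi(f)$ costs at most $x$.

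The hypotheses on $U$ imply that the oscillation of $\log U'$ on $[y,2y]$ is bounded uniformly in $y>0$. Hence $yU'(y)\le CU(2y)\le C(1+y^\gamma)$. For $z\in(y_j,y_{j+1}]$ we have $\psi(z)\ge(1-\delta_j)z$, and therefore

$$U(z)-U(\psi(z))\le C\delta_j(1+y_{j+1}^\gamma).$$

As $f$ takes finitely many values $z$ and $\psi$ is strictly increasing,

$$V(f)-V(\psi(f))=\sum_z\big(U(z)-U(\psi(z))\big)\big(w(P[f\ge z])-w(P[f>z])\big).$$

The weights of the values in $(y_j,y_{j+1}]$ add up to at most $w(P[f>y_j])\le w(2^{-j})$. By (4.9), the sum is at most $C\sum_j\delta_j2^{-\eta j}\le CN^{-4/3}$. Together with (4.11), this gives $v_{\mathcal M^N}(x)\ge V(g)-CN^{-4/3}$. Taking the supremum over $g$ and using (2.1) completes the proof. $\square$

## 5. LOWER BOUNDS

We begin with the obstruction that is already present for the risk-neutral investor.

*Proof of the lower bound in Theorem 2.5.* Suppose that $\varphi$ takes no value in an open interval of length $h$ contained in $q(T)$. Then $\Pi_{\mathcal M}$ is affine on that interval. The derivative of $\Pi^0$ there is $q^{-1}$, which grows at a rate of at least $c$. Compare the second differences of the two functions at the endpoints and the midpoint. By Lemma 2.7, every class $\mathcal I$ containing the risk-neutral investor satisfies

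$$e(\mathcal M,\mathcal I)\ge ch^2.\tag{5.1}$$

In an $N$-state market we can take $h=|q(T)|/(N+1)$. $\square$

### 5.1. The Cost of a Ramp

The *ramp* on $[t,t+\ell]$ is the continuous function on $[0,1]$ that equals 1 on $[0,t]$, is affine on $[t,t+\ell]$, and equals 0 on $[t+\ell,1]$.

PROPOSITION 5.1. *Let $q$ be bi-Lipschitz on a compact interval $T\subset(0,1)$ of positive length. There is $c_T>0$, depending only on $q$ and $T$, with the following property. Let $\mathcal M$ be an $N$-state market, let $1/N\le R<\infty$, and put*

$$d:=\min\{R^{1/3}N^{-2/3},N^{-1/2}\}.$$

*Then there is a ramp $g$ on some interval $[t,t+\ell]\subseteq T$ such that (2.4) holds with $a=q(t)$ and $\Delta=c_Td^2$, for all payoffs $0\le f\le1$ in $\mathcal M$, whenever:*

*(a) $U$ is $C^2$ on $[0,1]$ with $U(0)=0$, $U'>0$, and $-U''/U'\ge R$;*

*(b) $w$ is increasing, concave, and $C^1$, with $w(0)=0$ and $w'(p)U'(g(p))=a$ for $p\in[t,t+\ell]$.*

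*Proof.* Constants depend only on $q$ and $T$. We have $1/N\le d\le1$.

1) *Choice of the ramp.* Let $T'$ be the left half of $T$. Averaged over $a\in q(T')$, the number of states with $|\varphi-a|<d$ is at most $2Nd/|q(T')|$. We can thus fix $t\in T'$ such that, for $a=q(t)$, the number $k$ of these states satisfies

$$k+1\le CNd.\tag{5.2}$$

Put $\ell=\epsilon_0d$, where the constant $\epsilon_0\le|T|/2$ is chosen at the end.

2) *Two sources of loss.* Integrating (a) twice gives, for $y,y+s\in[0,1]$,

$$U(y+s)-U(y)\le U'(y)\big(s-\Psi(s)\big),\qquad\Psi(s):=\frac{e^{-Rs}-1+Rs}R\ge\tfrac13\min\{Rs^2,|s|\}.$$

We have $V(f)=\int_0^1U(f^*)w'$. To the left of the ramp, $f^*-g\le0$ and $w'U'(g)\ge a$. To the right, $f^*-g\ge0$ and $w'U'(g)\le a$. Therefore

$$V(f)-V(g)\le a\Big(E[f]-\int_0^1g\Big)-a\int_t^{t+\ell}\Psi(f^*-g).$$

Moreover,

$$\int_0^1(a-q)g=\Pi^0(a)-\int_t^{t+\ell}(q-a)g\ge\Pi^0(a)-C\ell^2.$$

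Combining these two estimates with (2.3) yields

$$V(f)-E_Q[f]\le V(g)-\int_0^1gq+\Pi_{\mathcal M}(a)-\Pi^0(a)+C\ell^2-\Lambda,\tag{5.3}$$

where

$$\Lambda:=a\int_t^{t+\ell}\Psi(f^*-g)+E\big[|\varphi-a|\min\{f,1-f\}\big].$$

The first term of $\Lambda$ penalizes a wrong law. The second penalizes intermediate payoffs in states with the wrong price.

3) *One of the two losses occurs.* Let $Y$ be the set of values that $f$ takes on the $k$ states with $|\varphi-a|<d$, and put $Z=[1/8,7/8]\setminus Y$. On $\{f\in Z\}$ we have $|\varphi-a|\ge d$. Hence the second term of $\Lambda$ is at least $\frac d8|\{f^*\in Z\}|$.

Let $\delta=1/(8(k+1))$. The points of $[1/4,3/4]$ at distance at least $\delta$ from $Y$ form a set of measure at least $1/4$. Its preimage under $g$ lies in $[t,t+\ell]$ and has measure at least $\ell/4$. For every $p$ in this preimage, either $f^*(p)\in Z$ or $|f^*(p)-g(p)|\ge\delta$. Using (5.2) and $a\ge q(\min T)>0$, we obtain

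$$\Lambda\ge\frac\ell4\min\Big\{\frac d8,\frac{aR\delta^2}3,\frac{a\delta}3\Big\}\ge c\,\ell\min\Big\{d,\frac R{(Nd)^2},\frac1{Nd}\Big\}=c\,\ell d.$$

The last equality holds by the definition of $d$. Thus $\Lambda-C\ell^2\ge(c\epsilon_0-C\epsilon_0^2)d^2$, and (5.3) gives the claim for small $\epsilon_0$. $\square$

*Proof of the lower bound in Theorem 2.4.* Let $1\le R<\infty$, and let $\mathcal M$ be any $N$-state market. Take $g$ and $a$ from Proposition 5.1, and put

$$U(y)=\frac{1-e^{-Ry}}R,\qquad w(p)=a\int_0^pe^{Rg(s)}\,ds.$$

Both functions are concave and $C^1$, and conditions (a) and (b) hold. By Lemma A.1, the index of $U$ is at most $R$. The risk-neutral investor has index 0. Hence Lemma 2.7 gives

$$e(\mathcal M,\mathcal I_R)\ge\tfrac12c_T\min\{R^{2/3}N^{-4/3},N^{-1}\}.$$

For $R=\infty$, apply this bound to the subclass $\mathcal I_{\sqrt N}$. $\square$

### 5.2. One Investor for a Whole Sequence of Markets

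We now build infinitely many ramps into one distortion. The loss can be written as an integral over payoff levels with a nonnegative integrand, so the ramps can be treated separately.

*Proof of Theorem 2.6(ii).* 1) *The distortion.* Fix $i_0\ge1$ and disjoint compact intervals $T_i\subset(0,1)$ of positive length, for $i\ge i_0$, with $T_{i+1}$ to the right of $T_i$. Put $b_i=2^i+1$ and $R_i=1/(2b_i+2)$. Choose a strictly increasing sequence of integers $N_i\ge1/R_i$ such that

$$c_{T_i}R_i^{2/3}\,2^{-i}q(\max T_i)^{-2}\ge i\,\varepsilon_{N_i}.\tag{5.4}$$

Proposition 5.1, applied to $T_i$, $\mathcal M^{N_i}$, and $R_i$, gives a ramp $g_i$ and a level $a_i\le q(\max T_i)$. Here $d^2=R_i^{2/3}N_i^{-4/3}$. Define

$$h=1+\sum_{i\ge i_0}2^{-i}g_i,\qquad w(p)=\int_0^p\sqrt h.$$

The function $h$ is continuous and decreasing, with values in $[1,1+2^{1-i_0}]$. So $w$ is concave and $C^1$, and the derivative of $w/w(1)$ is uniformly close to 1 if $i_0$ is large. Normalizing $w$ only multiplies all values by a constant, so we work with $w$ itself. On $T_i$ we have $h=2^{-i}(b_i+g_i)$.

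2) *Decomposition by payoff level.* Put $g^0=h/q^2$ and $x_0=\int g^0q<\infty$. The function $g^0$ is decreasing, and $V(g^0)=2x_0$. For $y>0$, let

$$m(y):=\max_{0\le p\le1}\{U'(y)w(p)-L(p)\}.$$

The derivative in $p$ of the expression in braces is $\sqrt{h(p)/y}-q(p)$. It is positive exactly when $g^0(p)>y$. Hence the maximum is attained at $p=|\{g^0>y\}|$, and $\int_0^\infty m=V(g^0)-x_0$.

For a payoff $f$ of finite price in $\mathcal M^0$, put

$$m_f(y):=U'(y)w(P^0[f>y])-Q^0[f>y].$$

Then $\int_0^\infty m_f=V(f)-E_{Q^0}[f]$, and $m_f\le m$ by (2.1).

3) *The loss in one layer.* Fix $i$, and let $f$ be a payoff in $\mathcal M^{N_i}$. Put $\sigma=2^{-i}/a_i^2$ and $I=[\sigma b_i,\sigma(b_i+1)]$. Define

$$\tilde U(s)=\frac{U(\sigma(b_i+s))-U(\sigma b_i)}\sigma,\qquad\tilde f=(f/\sigma-b_i)^+\wedge1.$$

Then $\tilde U'(s)=(\sigma(b_i+s))^{-1/2}$. It follows that $-\tilde U''/\tilde U'\ge R_i$ on $[0,1]$ and that $w'\tilde U'(g_i)=a_i$ on $T_i$.

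Let $\tilde V$ be the functional of $(\tilde U,w)$. A change of variables gives $\int_Im_f=\sigma(\tilde V(\tilde f)-E_{Q^0}[\tilde f])$. The same identity relates the payoff $\sigma(b_i+g_i)$ to $g_i$. Since $\Pi_{\mathcal M^{N_i}}\le\Pi^0$, Proposition 5.1 and (5.4) yield

$$\int_Im_f\le\int_Im_{\sigma(b_i+g_i)}-\sigma c_{T_i}R_i^{2/3}N_i^{-4/3}\le\int_Im-i\,\varepsilon_{N_i}N_i^{-4/3}.$$

Outside $I$ we use $m_f\le m$. If $f$ costs at most $x_0$, we conclude that

$$V(f)\le V(g^0)-i\,\varepsilon_{N_i}N_i^{-4/3}\le v^0(x_0)-i\,\varepsilon_{N_i}N_i^{-4/3}.$$

This proves the claim at $x_0$. All value functions are proportional to $\sqrt x$, so it holds at every $x>0$. $\square$

## 6. CONCLUSION

For bounded payoffs and under Assumption 2.1, we have determined the best order at which $N$-state markets can approximate an atomless market for rank-dependent investors. For a fixed bound $R\ge1$ on the risk premium index, this order is $N^{-4/3}$. It is better than equally likely states can achieve, and worse than what is possible for expected utility, concave or not. In the Black–Scholes model, the same exponent governs unbounded payoffs under the hypotheses of Theorem 2.6.

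Three limitations remain. We have not decided whether the logarithm in Theorem 2.5 is necessary. The lower bound for a single investor is proved only for submarkets, whereas the uniform lower bound covers all finite markets. Finally, the lower bounds use distortions whose slopes change over short intervals, so they do not exclude faster rates for a fixed smooth parametric family.

## APPENDIX

### A.1. A Universal Partition

The idea is to meet each target with a sum of two unused numbers, for which there are many choices. This is reminiscent of Hall's (1952) theorem on abelian groups, but here a greedy argument suffices.

*Proof of Lemma 4.1.* Let $r=400\lceil S\rceil$, and let $J\ge0$ be minimal with $r4^J\ge K$. For each $j\in\{0,\dots,J\}$, put $M=2^j$ and take $r$ numbered copies of each of the pairs

$$(b,M-b),\qquad b=0,\dots,M-1.$$

These are the $rM$ *pairs of level $j$*. The numbers $z_i$ are the nonzero entries of all the pairs. Their sum is $n=r\sum_{j\le J}4^j\ge K$. Their number is at most $4r2^J\le4r+8\sqrt{rK}$.

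Order the given integers so that $k_1\le\dots\le k_l$, and call the partial sums $t_i=k_1+\dots+k_i$ *marks*. It suffices to tile $[0,n]$ by segments of lengths $z_i$ so that every mark is an endpoint of a segment.

Divide $[0,n]$ into consecutive zones $Z_0,\dots,Z_J$ with $|Z_j|=r4^j$. Divide $Z_j$ into $rM$ slots of length $M=2^j$. We tile $Z_j$ with the pairs of level $j$. The zone $Z_0$ is tiled by unit segments, so it needs no further attention.

Let $j\ge1$. Every mark satisfies

$$t_i\le k_i^2\sum_{h\le i}\frac1{k_h}\le Sk_i^2.$$

A mark in $Z_j$ has $t_i\ge rM^2/4$, and hence $k_i\ge10M$. So the marks in $Z_j$ are at least $10M$ apart, and there are at most $rM/10+1$ of them. Only the marks in the interior of $Z_j$ need to be treated.

First consider those at distance at most $M/2$ from an end of $Z_j$. There are at most two. Each lies in an end slot, at some offset $b\in\{1,\dots,M-1\}$. Fill that slot with a copy of $(b,M-b)$.

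Treat the other marks one at a time. For such a mark $t$, there is a slot boundary $s$ in the interior of $Z_j$ with $-M/2\le t-s<M/2$. In the window $[s-M,s+M]$, which consists of two slots, the mark has offset $u\in[M/2,3M/2)$. The equation $b+b'=u$ has at least $M/2$ solutions with $0\le b,b'<M$.

For each solution and each $i\le r/2$, couple copy $i$ of $(b,M-b)$ with copy $i+r/2$ of $(b',M-b')$. This gives at least $rM/4$ couples, no two of which share a pair. The earlier marks have used at most $rM/5$ pairs, so some couple is unused. Fill the window with its entries in the order

$$b,\quad b',\quad M-b,\quad M-b'.$$

Then $t$ is an endpoint of a segment.

Different marks use different slots, because they are at least $10M$ apart. We have used exactly as many pairs as slots. Placing one unused pair in each remaining slot completes the tiling. $\square$

### A.2. Estimates for Risk Premia

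LEMMA A.1. *Let $I\subset[0,\infty)$ be a compact interval.*

*(i) If $U$ is $C^2$ in the interior of $I$, with $U'>0$ and $|U''/U'|\le R$, then $\rho(I)\le\sqrt R\,|I|$.*

*(ii) If instead $|yU''(y)/U'(y)|\le A$ there, with $A\ge1$, then $\rho(I)\le2\sqrt{A|I|}$.*

*(iii) If $m$ points divide $I$ into intervals $I_0,\dots,I_m$, then $\rho(I)\le\sum_j\rho(I_j)+m\sqrt{|I|}$.*

*Proof.* We always have $\kappa([a,b])\le b-a$. In a family of nonoverlapping intervals, at most $m$ contain a dividing point in their interior. This proves (iii).

For (i) and (ii), let $[a,b]\subseteq I$. Let $\bar u$ be the mean of $U'$ on $[a,b]$, and let $\omega\in[0,\infty]$ be the oscillation of $\log U'$ on $(a,b)$. Since $1-U'/\bar u$ has integral zero,

$$\kappa([a,b])=\max_y\Big|\int_a^y\Big(1-\frac{U'}{\bar u}\Big)\Big|\le\int_a^b\Big(1-\frac{U'}{\bar u}\Big)^+\le(b-a)(1-e^{-\omega}).$$

In case (i), this is at most $R(b-a)^2$, and the claim follows by summing square roots. In case (ii), it is at most $(b-a)(1-(a/b)^A)\le A(b-a)^2/b$. Hence $\sqrt{\kappa([a,b])}\le2\sqrt A(\sqrt b-\sqrt a)$. Summing gives $\rho(I)\le2\sqrt A(\sqrt{\max I}-\sqrt{\min I})\le2\sqrt{A|I|}$. $\square$
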